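\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{{\cal F}}
\newcommand{\A}{{\cal A}}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Mp}{\mbox{\bf M$_p$}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Randomisation and causal influence in large dynamical systems: a sharp conductance criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Summary}. Commenges and G\'egout-Petit showed that an observed influence of a randomised process is causal, assuming a finite perfect system, faithfulness and uniqueness in law. We replace this statement by an inequality which needs none of these three hypotheses. The system may have countably many counting and continuous components, with feedback and measurable path-dependent drifts. Under a bound on the $p$th moments of the intensities and squared drifts, what an outcome reveals about the randomisation is at most a constant times the $p$-conductance of the influence graph. The bound is attained up to a constant on every graph of bounded in-degree. It follows that randomisation guarantees a causal path exactly when the graph of ancestors of the outcome is $p$-parabolic. On the lattice $\mathbb Z^d$ the condition is $p\ge d$; for $p=2$ and symmetric graphs it is the recurrence of the simple random walk.\vspace{3mm}

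\noindent{\em Keywords}: Causal influence; conductance; directed graphs; filtering; infinite systems; local independence; randomisation; stochastic processes.

\section{Introduction}

Randomisation is the standard reason for reading an association as an effect. In continuous time the argument can be made precise through local independence, a notion due to Schweder (1970) and Aalen (1987): one process directly influences another when it is needed to write the compensator of the latter. Commenges and G\'egout-Petit (2007), hereafter CG, call an influence causal when it is carried by a directed path in a sufficiently rich, or perfect, system. Their Theorem 1 states that if a randomised process $I$ directly influences $Y$ in the small system $(I,Y)$, then the influence is causal. It assumes that a finite perfect system exists (their {\bf A3}), that the probability is faithful, that no further component influences the pair (their condition (a)), and that the corresponding equation is unique in law (their condition (c)). They conjectured that a quantitative treatment of local independence would make the finiteness assumption unnecessary.

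Finite systems are now well understood. G\'egout-Petit and Commenges (2010) related the absence of a path to a conditional independence, for uniquely solvable equations. Global Markov properties were obtained by Didelez (2008) for marked point processes and by Mogensen, Malinsky and Hansen (2018) for It\^o processes. Mogensen and Hansen (2020) studied marginalisation, and R\o ysland et al.\ (2025) the identification of effects. Boeken and Mooij (2026) proved Markov properties and a do-calculus for uniquely solvable systems of stochastic differential equations, and deduced that there is no effect without a directed path. These results are qualitative and concern finitely many processes. For infinite graphs, Markov field properties and well-posedness have been studied under uniqueness or Lipschitz conditions (Lacker, Ramanan and Wu, 2021) and for jump rates bounded at each vertex (Ganguly and Ramanan, 2024). The latter authors also showed that uniqueness can fail on graphs of very fast growth.

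Here we give a quantitative form of the theorem of CG and determine how far its finiteness assumption can be removed. Suppose for instance that each component has at most $D$ parents, and that the intensities and squared drifts have uniformly bounded $p$th moments, $p>1$. Theorem \ref{bound} shows that every function $\theta$ of $I$ with values in $[0,1]$ satisfies
$$\var\{\E(\theta\mid Y)\}\le (12p)^pD^{p-1}\,C_p .$$
The number $C_p$ is the $p$-conductance of the paths which reach $Y$ from $I$ or from infinity. When the paths from infinity have conductance zero, an observed influence is therefore causal (Theorem \ref{causal}). Theorem \ref{sharp} gives a matching lower bound on every graph. In particular, when the paths from infinity have positive conductance, the conclusion of CG can be false. We know of no earlier criterion of this kind.

Several ingredients are borrowed. Differential inequalities which link a set of components to larger sets were developed for relative entropies by Lacker (2023). Lacker, Yeung and Zhou (2024) solved such inequalities by means of a randomly growing set, and their work is the closest to ours in method. Their interactions are sub-Gaussian and their inequalities linear. Under a moment bound the inequality is non-linear, and the main new step is a choice of growth rates and deadlines adapted to the geometry of the graph. Effective conductance was used to bound reconstruction on trees by Evans et al.\ (2000). The $p$-conductance is the vertex form of the modulus of a family of paths (Duffin, 1962; Albin et al., 2015).

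Section \ref{setting} contains the definitions. The bound and its causal consequence are proved in section \ref{main}, and their sharpness is stated in section \ref{sharpness}. Section \ref{implications} gives applications. Two longer proofs are in the appendices.

\section{Local independence and influence in countable systems}\label{setting}

\subsection{Notations}

The unit of time is chosen so that the period of interest is $[0,1]$. A system consists of an attribute $A$, which is a random vector generating a $\sigma$-field $\A$, and of a finite or countable family $(X_v)_{v\in J}$ of real c\`adl\`ag processes. For $S\subset J$ we write $X_S=(X_v)_{v\in S}$, and $(\FF^S_t)$ is the usual augmentation of $\A\vee\sigma(X_{Ss},s\le t)$. We put $\FF_t=\FF_t^J$. In $(\FF_t)$ the components have decompositions
$$X_{vt}=X_{v0}+\Lambda_{vt}+M_{vt},\qquad \Lambda_{vt}=\int_0^t\lambda_{vs}\,ds,$$
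where $\lambda_v$ is predictable and $M_v$ is a local martingale. We keep the two conditions of CG, with absolutely continuous brackets.\medskip

{\bf A1}. The martingales are orthogonal: $[M_u,M_v]=0$ for $u\ne v$.

{\bf A2}. Either $X_v-X_{v0}$ is a counting process, or $X_v$ is continuous and $\langle M_v\rangle_t=\int_0^t\sigma_{vs}^2ds$ with $\sigma_v$ deterministic.\medskip

The {\em activity} of $X_v$ is $r_v=\lambda_v$ in the counting case, and $r_v=\lambda_v^2/\sigma_v^2$ (with $0/0=0$) in the continuous case. Put $c_v=\lambda_v$ and $c_v=\sigma_v^2$ respectively. In both cases $d\langle M_v\rangle=c_v\,dt$ and $\lambda_v^2=r_vc_v$ where $r_v$ is finite. We do not make assumption {\bf A3} of CG, but we require:\medskip

{\bf A4}. $\int_0^1r_{vt}\,dt<\infty$ almost surely, for each $v$.\medskip

This is automatic for counting processes. For a continuous component it holds, for example, if the drift has bounded paths and $\sigma_v$ is bounded away from zero.

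\subsection{Direct influence, causal influence and randomisation}

\begin{Definition}[Direct influence]
For $u\ne v$, $X_u$ directly influences $X_v$ if $\Lambda_v$ is not $(\FF_t^{J\setminus\{u\}})$-predictable. We then call $u$ a parent of $v$, write $u\in\pa(v)$, and draw an edge from $u$ to $v$ in the influence graph.
\end{Definition}

{\bf A5}. Each $\pa(v)$ is finite, and $\Lambda_v$ is $(\FF_t^{\{v\}\cup\pa(v)})$-predictable.\medskip

Assumptions {\bf A1}, {\bf A2}, {\bf A4} and {\bf A5} are in force throughout.\medskip

{\bf Remark 1}. Assumption {\bf A5} says that components which can be omitted from $\Lambda_v$ one at a time can be omitted together. CG use this tacitly when they write the equations of their Appendix B. Our proofs of Theorems \ref{bound} and \ref{causal} apply to any graph with the property stated in {\bf A5}, even if it has superfluous edges.\medskip

We distinguish two components $I=X_\iota$ and $Y=X_y$. The whole system, under the true probability, plays the part of the perfect system. A {\em small system} is $(A',(I,Y))$, where $A'$ is any function of $A$, possibly constant. The processes $I$ and $Y$ remain special semi-martingales in its filtration, so direct influence is defined there too.

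\begin{Definition}[Causal influence]
$I$ causally influences $Y$ if the influence graph of the whole system contains a directed path from $\iota$ to $y$.
\end{Definition}

Let $V$ consist of $y$ and of the vertices $v\neq\iota$ having a directed path to $y$ which avoids $\iota$. Then $\pa(v)\subset V\cup\{\iota\}$ for $v\in V$, and $I$ causally influences $Y$ if and only if $\iota\in\pa(v)$ for some $v\in V$.

\begin{Definition}[Randomised process]
$I$ is randomised if $\pa(\iota)$ is empty, $I$ is independent of $\A$, and $I_0$ is independent of $X_{V0}$ given $\A$.
\end{Definition}

This is the non-influenced process of CG together with their condition on initial values; under their condition (a) the set $V$ reduces to $\{y\}$.

\subsection{Graph representation: routes and conductance}

Fix $1<p<\infty$ and let $q=p/(p-1)$. The following moment condition is used only where stated.\medskip

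\Mp. There are weights $m_v\ge1$ and a constant $D\ge1$ such that, for $v\in V$,
\begin{equation}\label{moments}
\E\int_0^1r_{vt}^p\,dt\le m_v,\qquad\qquad \sum_{u\in\pa(v)\cap V}m_u\le D\,m_v .
\end{equation}
For constant weights the second inequality is a bound on the number of parents. The number of children is never restricted.

A {\em backward path} is a finite or infinite sequence $\gamma=(v_0,v_1,\ldots)$ of distinct elements of $V$ with $v_{i+1}\in\pa(v_i)$. A {\em route} is a backward path starting at $y$ which either is infinite or stops at a child of $\iota$. Finite routes are thus the causal paths from $I$ to $Y$. For $\rho:V\to[0,\infty)$ put $\rho(\gamma)=\sum_{v\in\gamma}\rho_v$ and $\|\rho\|^p=\sum_{v\in V}m_v\rho_v^p$.

\begin{Definition}[Conductance]
The $p$-conductance is
$$C_p=\inf\{\|\rho\|^p:\ \rho(\gamma)\ge1\mbox{ for every route }\gamma\}.$$
The graph is $p$-parabolic if this infimum is zero when the constraint is imposed on infinite routes only.
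\end{Definition}

Finite graphs are $p$-parabolic. In a $p$-parabolic graph $C_p$ is the conductance of the causal paths alone, as one sees by adding to $\rho$ a function of small norm which takes care of the infinite routes. For $p=2$ one may think of the vertex $v$ as a resistor of resistance $1/m_v$.

\section{Causal influence of a randomised process}\label{main}

\subsection{Contrasts and their prediction}

The first lemma is a form of the representation theorem of filtering theory. It takes the place of uniqueness in law. Appendix A derives it from standard results.

\begin{Lemma}[Representation]\label{rep}
Let $S\subset J$ be finite. Up to null sets, $\FF_0^S=\A\vee\sigma(X_{S0})$. Every square integrable $(\FF^S_t)$-martingale has the form $Z_0+\sum_{v\in S}\int\varphi_v\,d\hat M_v$, where $\hat M_v$ is the martingale part of $X_v$ in $(\FF_t^S)$ and $\varphi_v$ is $(\FF_t^S)$-predictable.
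\end{Lemma}

If $\pa(v)\subset S$ then $\hat M_v=M_v$, because $M_v$ is $(\FF^S_t)$-adapted by {\bf A5} and has bounded jumps.

\begin{Definition}[Contrast]
A contrast is a variable $\theta$ with values in $[0,1]$ of the form $\theta=\theta_0+\int_0^1\varphi\,dM_\iota$, where $\varphi$ is $(\FF_t)$-predictable, $\E\int_0^1\varphi^2c_\iota\,dt<\infty$, $\theta_0$ is $\FF_0$-measurable, and $\E(\theta_0\mid A,X_{V0})=\E\theta$.
\end{Definition}

\begin{Lemma}[Randomisation gives contrasts]\label{contrast}
If $I$ is randomised, every measurable function $\theta$ of its trajectory with values in $[0,1]$ is a contrast.
\end{Lemma}

{\bf Proof.} Lemma \ref{rep} with $S=\{\iota\}$ gives the integral form, with $\theta_0=\E(\theta\mid A,I_0)$. The two independence conditions give $\E(\theta_0\mid A,X_{V0})=\E(\theta_0\mid A)=\E(\theta\mid A)=\E\theta$. \fin

Fix a contrast $\theta$. For finite $S\subset V$ put
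$$h_t(S)=\var\{\E(\theta\mid\FF_t^S)\},$$
and put $h_t(S)=1/4$ for finite $S\subset V\cup\{\iota\}$ containing $\iota$. Then $0\le h\le1/4$ and $h_t(S)$ increases with $S$. By Lemma \ref{rep}, $h_0(S)=0$ when $\iota\notin S$. Write $w_v(t)=\E r_{vt}^p$. For $t>1$ we set $h_t=h_1$ and $w_v(t)=0$.

\begin{Lemma}[Information comes from the parents]\label{hierarchy}
Suppose that $w_v$ is integrable for each $v\in V$. For every finite $S\subset V\cup\{\iota\}$ the function $t\mapsto h_t(S)$ is absolutely continuous, and for almost all $t$
\begin{equation}\label{hier}
\frac{d}{dt}h_t(S)\le\sum_{v\in S\cap V}w_v(t)^{1/p}\,\{h_t(S\cup\pa(v))-h_t(S)\}^{1/q}.
\end{equation}
\end{Lemma}

{\bf Proof.} Only the case $\iota\notin S$, $t\le1$ needs proof. Let $\hat\lambda_v$ and $\hat c_v$ be $(\FF^S_t)$-predictable processes equal, for almost all $t$, to the conditional expectations of $\lambda_{vt}$ and $c_{vt}$ given $\FF_t^S$. By the innovation theorem $d\hat M_v=dM_v+(\lambda_v-\hat\lambda_v)dt$. The $\hat M_v$ are square integrable and orthogonal, with $d\langle\hat M_v\rangle=\hat c_v\,dt$. Applying Lemma \ref{rep} to $Z_t=\E(\theta\mid\FF_t^S)$ we obtain
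\begin{equation}\label{iso}
h_b(S)-h_a(S)=\sum_{v\in S}\E\int_a^b\varphi_v^2\,\hat c_v\,dt .
\end{equation}

Fix $v\in S$ and put $\Delta_t=\E(\theta\mid\FF_t^{S\cup\pa(v)})-Z_t$. Let $\chi$ be bounded and $(\FF_t^S)$-predictable. Since $\theta$ is a contrast and $v\ne\iota$, {\bf A1} gives $\E(\theta\int\chi\,dM_v)=0$. Hence
$$\E\int\chi\varphi_v\hat c_v\,dt=\E\Big(\theta\int\chi\,d\hat M_v\Big)=\E\int\chi\,\theta\,(\lambda_v-\hat\lambda_v)\,dt=\E\int\chi\,\Delta\,\lambda_v\,dt .$$
The last step uses {\bf A5}, by which $\chi_t\lambda_{vt}$ is $\FF_t^{S\cup\pa(v)}$-measurable, and the identity $\E(\chi_t\theta\hat\lambda_{vt})=\E(\chi_tZ_t\lambda_{vt})$. As $\lambda_v^2=r_vc_v$, the right-hand side is at most
$$\Big(\E\int\chi^2\hat c_v\,dt\Big)^{1/2}\Big(\E\int_a^b\Delta^2r_v\,dt\Big)^{1/2}$$
when $\chi$ vanishes outside $(a,b]$. Taking $\chi=\varphi_v1_{\{|\varphi_v|\le n\}}1_{(a,b]}$ and letting $n\to\infty$ yields
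$$\E\int_a^b\varphi_v^2\hat c_v\,dt\le\int_a^b\E(r_{vt}\Delta_t^2)\,dt .$$
Since $|\Delta_t|\le1$, H\"older's inequality gives $\E(r_{vt}\Delta_t^2)\le w_v(t)^{1/p}(\E\Delta_t^2)^{1/q}$. Finally $\E\Delta_t^2\le h_t(S\cup\pa(v))-h_t(S)$, and we conclude by (\ref{iso}). \fin

\subsection{Exploration of the ancestors}

We solve (\ref{hier}) by letting the set $S$ grow at random while time runs backwards. On an auxiliary probability space let $\xi_v$, $v\in V$, be independent standard exponential variables.

\begin{Definition}[Exploration]
The vertices of a finite set $B\subset V$ enter at time $0$. A vertex $v\in V$ which enters at time $a_v$ receives a rate $K_v\in(0,\infty)$ and a maximal delay $\delta_v\in[0,\infty]$, both given functions of $(v,a_v)$. It waits until $b_v=a_v+\min(\delta_v,\xi_v/K_v)$ and is then opened: those of its parents which have not yet entered do so. The opening is early if $\xi_v/K_v<\delta_v$. We write $S_s$ for the set of vertices which have entered by time $s$.
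\end{Definition}

Simultaneous openings are performed in a fixed order. The vertex $\iota$ may enter but is never opened.

\begin{Lemma}[Comparison]\label{compare}
Under the hypothesis of Lemma \ref{hierarchy}, if $\E|S_T|<\infty$ then for $t_0\ge0$
$$h_{t_0+T}(B)\le\E\,h_{t_0}(S_T)+\E\sum_{v\in S_T\cap V}K_v^{1-p}\int_{a_v}^{b_v\wedge T}w_v(t_0+T-s)\,ds .$$
\end{Lemma}

{\bf Proof.} Put $t(s)=t_0+T-s$, $H_s=h_{t(s)}(S_s)$ and
$$j_v(s)=h_{t(s)}(S_{s-}\cup\pa(v))-h_{t(s)}(S_{s-}).$$
We have $H_0\ge h_{t_0+T}(B)$, and $H$ has finitely many jumps, all upwards. An opened vertex contributes nothing to (\ref{hier}). Since $w^{1/p}j^{1/q}\le Kj+K^{1-p}w$ for every $K>0$, between the jumps we have
$$-\frac{dH_s}{ds}\le\sum_{v\ \rm waiting}\{K_vj_v(s)+K_v^{1-p}w_v(t(s))\}.$$
A waiting vertex $v$ is opened early with intensity $K_v$, and $H$ then jumps by at least $j_v(s)$. Almost surely no two early openings coincide. By the compensation formula, $\E\int_0^T\sum_{v\ \rm waiting}K_vj_v(s)\,ds$ is at most the expected sum of the jumps of $H$. The latter is finite, being at most $\E|S_T|/4$. Integrating over $[0,T]$ and taking expectations gives the result. \fin

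\subsection{Conductance, non-influence and causality}

\begin{Theorem}[Conductance bound]\label{bound}
Under \Mp, every contrast $\theta$ satisfies
\begin{equation}\label{mainbound}
\var\{\E(\theta\mid A,Y)\}\le(12p)^pD^{p-1}\,C_p .
\end{equation}
In particular, if $I$ is randomised, this holds for every function of $I$ with values in $[0,1]$.
\end{Theorem}

{\bf Proof.} Take $\rho$ with $\|\rho\|<\infty$ and $\rho(\gamma)\ge1$ for every route.

{\em Step 1: deadlines.} For $v\in V$ let $\psi_v=3\inf\rho(\gamma)$, the infimum being over backward paths from $y$ to $v$. Then
\begin{equation}\label{psi}
\psi_y=3\rho_y,\qquad\psi_u\le\psi_v+3\rho_u\ \mbox{ if }u\in\pa(v)\cap V,\qquad\psi_v\ge3\ \mbox{ if }\iota\in\pa(v).
\end{equation}
The set $V_0=\{v:\psi_v\le2\}$ is finite. Otherwise the backward paths from $y$ with $\rho(\gamma)\le3/4$ would form an infinite, locally finite tree, and K\"onig's lemma would give an infinite route with $\rho(\gamma)\le3/4$.

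Put $\varepsilon=1/(2D)$. We explore from $B=\{y\}$ up to time 2, with
$$\delta_v=(\psi_v-a_v)^+,\qquad K_v=\varepsilon/\delta_v .$$
If $\delta_v=0$ the vertex is opened at once and $K_v$ is irrelevant. An early opening of $v$ requires $\xi_v<\varepsilon$, which has probability at most $\varepsilon$. An opening which is not early takes place at a time at least $\psi_v$.

{\em Step 2: the exploration is finite.} A vertex which is opened by time 2, but not early, belongs to $V_0$. Let $V_1$ be the finite set formed by $y$ and the parents in $V$ of the elements of $V_0$. Tracing the openings back, we see that each element of $S_2\cap V$ is the end of a backward path $(v_0,\ldots,v_k)$ with $v_0\in V_1$ and $\xi_{v_i}<\varepsilon$ for $i<k$. By (\ref{moments}) the sum of $m_{v_k}$ over all backward paths with $k$ steps from $v_0$ is at most $D^km_{v_0}$. As all the weights are at least one,
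$$\E|S_2\cap V|\le\sum_{v\in V_1}m_v\sum_{k\ge0}(\varepsilon D)^k<\infty .$$

{\em Step 3: the delays are small.} Let $\Sigma=\sum_{v\in S_2\cap V}m_v\delta_v^p$. We claim that
\begin{equation}\label{Sigma}
\E\Sigma\le(6p)^p\|\rho\|^p .
\end{equation}
If $u\in V$ enters at the opening of $v$, put $\delta'_u=\delta_v$ when this opening is early and $\delta_u'=0$ otherwise; put also $\delta_y'=0$. In the first case $\psi_v-a_u\le\delta_v$, and in the second $\psi_v-a_u\le0$. So (\ref{psi}) gives
$$\delta_u\le3\rho_u+\delta'_u .$$
Give $y$ generation 0, and give $u$ the generation following that of $v$. Let $\Sigma_n$ be the part of $\Sigma$ due to generations at most $n$. Whether a vertex $v$ enters, when it does so and in which generation, do not depend on $\xi_v$. Summing over vertices of $S_2\cap V$ and using (\ref{moments}), we get
$$\E\sum_{{\rm gen}(u)\le n+1}m_u(\delta_u')^p\le D\,\E\sum_{{\rm gen}(v)\le n}m_v\delta_v^p1_{\{\xi_v<\varepsilon\}}\le\tfrac12\,\E\Sigma_n .$$
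Minkowski's inequality now gives $(\E\Sigma_{n+1})^{1/p}\le3\|\rho\|+2^{-1/p}(\E\Sigma_n)^{1/p}$, and $\Sigma_0^{1/p}\le3\|\rho\|$. Since $1-2^{-1/p}\ge1/(2p)$, (\ref{Sigma}) follows by induction and monotone convergence.

{\em Step 4: averaging over the horizon.} If $\iota\in S_2$, some child $v$ of $\iota$ has entered by time 2. Then $\delta_v\ge1$ by (\ref{psi}), so $\Sigma\ge1$. Hence $\E h_0(S_T)\le\E\Sigma/4$ for $T\le2$. For $1\le T\le2$ we have $h_T=h_1$, and Lemma \ref{compare} with $t_0=0$ gives
$$h_1(\{y\})\le\tfrac14\,\E\Sigma+\varepsilon^{1-p}\,\E\sum_{v\in S_2\cap V}\delta_v^{p-1}\int_{a_v}^{a_v+\delta_v}w_v(T-s)\,ds,$$
where $w_v$ is taken to be zero outside $[0,1]$. The exploration does not depend on $T$. We integrate over $T\in[1,2]$ and use $\int w_v\le m_v$ to obtain
$$h_1(\{y\})\le\{\tfrac14+(2D)^{p-1}\}\,\E\Sigma\le2^pD^{p-1}(6p)^p\|\rho\|^p .$$
Taking the infimum over $\rho$ proves (\ref{mainbound}). The last assertion follows from Lemma \ref{contrast}. \fin

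\begin{Theorem}[Non-influence and causality]\label{causal}
Let $I$ be randomised, and suppose that one of the following holds:
\begin{itemize}
\item[(i)] $V$ is finite;
\item[(ii)] for some $p>1$, \Mp\ holds and the graph is $p$-parabolic;
\item[(iii)] $\sup_{v\in V}|\pa(v)|<\infty$, and $\sup_{v\in V}\E\int_0^1\exp(\alpha r_{vt})\,dt<\infty$ for some $\alpha>0$.
\end{itemize}
Then either $I$ causally influences $Y$, or $I$ is independent of $(A,Y)$. In particular, if $I$ directly influences $Y$ in a small system, then $I$ causally influences $Y$.
\end{Theorem}

{\bf Proof.} Suppose that $I$ does not causally influence $Y$, so that $\pa(v)\subset V$ for all $v\in V$. By Lemma \ref{contrast}, independence will follow if $h_1(\{y\})=0$ for every contrast $\theta$.

In case (i), Lemma \ref{rep} writes any bounded function $g$ of $(A,Y)$ as $g_0+\sum_{v\in V}\int\varphi_v\,dM_v$, with $g_0$ a function of $(A,X_{V0})$. By {\bf A1}, $\E(\theta g)=\E(\theta_0g_0)=\E\theta\,\E g$.

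In case (ii) all the routes are infinite, so $C_p=0$ and Theorem \ref{bound} applies.

In case (iii) let $D\ge1$ and $\bar m$ bound the two suprema. For an integer $p\ge2$ we have $\int w_v\le\bar m(p/\alpha)^p$. Explore from a finite set $B$ with $\delta_v=\infty$ and $K_v=K=ep/\alpha$, up to time $T=\alpha/(2eD)$. The size of $S_s$ increases by at most $D$, at a rate at most $K|S_s|$. So $\E|S_T|\le|B|e^{DKT}=|B|e^{p/2}$. If $h_{t_0}$ vanishes on all finite subsets of $V$, Lemma \ref{compare} gives
$$h_{t_0+T}(B)\le|B|\,e^{p/2}K^{1-p}\,\bar m\,(p/\alpha)^p=|B|\,\bar m\,Ke^{-p/2},$$
which tends to zero as $p\to\infty$. Starting from $t_0=0$ we pass time 1 in finitely many steps.

Finally, if $I$ is independent of $(A,Y)$, adding $I$ to the filtration of $(A',Y)$ leaves the decomposition of $Y$ unchanged. So $I$ has no direct influence on $Y$ in any small system. \fin

{\bf Remark 2}. Case (i) is the theorem of CG without faithfulness and without their condition (a). Uniqueness in law is replaced by the integrability condition {\bf A4}. This case is close to the Markov properties cited in the introduction, some of which allow more general noise. The substance of the improvement lies in (\ref{mainbound}), which is informative already for finite systems, and in the infinite cases.\medskip

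{\bf Remark 3}. Uniqueness is now a conclusion. Consider two laws for $(A,X_V)$ with the same initial law, brackets and drift functionals, both satisfying (ii) with the same graph and weights. Choose between them by a fair coin $\theta$ and put $I_t=\theta$. Then $I$ is randomised and has no child. By Theorem \ref{causal} and Remark 1, $(A,Y)$ has the same distribution under both laws.

\section{Sharpness of the criterion}\label{sharpness}

Let now $G$ be any directed graph on a countable set $V\cup\{\iota\}$ in which parent sets are finite, $\iota$ has no parent, and every $v\in V$ has a path to $y$. Give it weights $m_v\ge1$. Prescribe for each vertex, arbitrarily, whether its process is to be counting or continuous. We say that a system {\em lives on $G$} if its components are of these types, it satisfies {\bf A1}, {\bf A2}, {\bf A4} and {\bf A5}, its influence graph is contained in $G$, $I$ is randomised, and $\E\int_0^1r_{vt}^pdt\le m_v$ for $v\in V$.

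\begin{Theorem}[The conductance is attained]\label{sharp}
If $C_p(G)>0$, there is a system living on $G$ in which $\theta=1_{\{I_{1/2}>0\}}$ is a fair coin,
$$\var\{\E(\theta\mid A,Y)\}\ge\frac1{16}\min\Big\{1,\frac{C_p(G)}{(4p)^{2p}}\Big\},$$
and $I$ directly influences $Y$ in every small system.
\end{Theorem}

The proof is in Appendix B. A random attribute, independent of $I$, selects a route. The coin is passed along it, with small errors, during successive time windows. On an infinite route there is no first window, so that no component reads $I$. The activities are very large far from $y$, but each vertex is used so rarely that its moment bound is respected.

\begin{Corollary}[Exact domain of validity of randomisation]\label{dichotomy}
Suppose that the weights satisfy the second inequality of (\ref{moments}) in $G$.
\begin{itemize}
\item[(i)] The supremum of $\var\{\E(\theta\mid A,Y)\}$, over systems living on $G$ and functions $\theta$ of $I$ with values in $[0,1]$, equals $\min\{1,C_p(G)\}$ up to factors depending only on $p$ and $D$.
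\item[(ii)] Suppose that $\iota$ has no child in $G$, so that $I$ is a cause of nothing. There is a system living on $G$ for which $I$ directly influences $Y$ in a small system if and only if $G$ is not $p$-parabolic.
\end{itemize}
\end{Corollary}

{\bf Proof.} Deleting edges preserves (\ref{moments}) and does not increase conductances. So (i) follows from Theorems \ref{bound} and \ref{sharp}. In (ii) all routes are infinite, so $G$ is $p$-parabolic if and only if $C_p(G)=0$, and we apply Theorems \ref{causal} and \ref{sharp}. \fin

\section{Implications}\label{implications}

\subsection{Clinical trials}

Let $\theta$ be a fair allocation to two arms and let $g$ be an endpoint computed from $(A,Y)$, with finite positive variance. The difference between the arms is $4\cov(\theta,g)$. Under \Mp, (\ref{mainbound}) and the Cauchy--Schwarz inequality give
$$\frac{\{\E(g\mid\theta=1)-\E(g\mid\theta=0)\}^2}{\var g}\le16\,(12p)^pD^{p-1}C_p .$$
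In a $p$-parabolic system the squared effect size thus gives a lower bound for the conductance of the unobserved causal paths. The constant has not been optimised, but it does not depend on the number of components.

{\bf Example: a cascade}. If $V$ is a single chain $\cdots\to v_2\to v_1\to v_0=y$, infinite or fed by $I$ at its far end, H\"older's inequality gives $C_p=(\sum_im_{v_i}^{1-q})^{1-p}$. With $n$ stages and a fixed constant weight, the largest possible value of the left-hand side of (\ref{mainbound}) is of order $n^{1-p}$. An infinite cascade is $p$-parabolic if and only if $\sum_im_{v_i}^{-1/(p-1)}=\infty$.

\subsection{Spatial systems}

Take constant weights. Suppose that $O(n^d)$ vertices lie within $n$ steps of $y$, and that $p\ge d$. Put $\rho_v=1/\{(n+2)\log(n+2)\}$ at distance $n$. Then $\|\rho\|<\infty$, while $\rho(\gamma)=\infty$ on every infinite route. Taking small multiples of $\rho$ shows that the graph is $p$-parabolic.

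Now let $V=\mathbb Z^d$, with edges in both directions between neighbours, and let $p<d$. Draw a half-line from $y=0$ uniformly at random and follow it, within a bounded distance, by a monotone lattice path. This route visits $v$ with probability $\pi_v=O(|v|^{1-d})$, so $\sum\pi_v^q<\infty$. Any $\rho$ which gives length at least one to the infinite routes has $\sum\rho_v\pi_v\ge1$, and H\"older's inequality bounds $\|\rho\|$ from below. We recover the classical fact that $\mathbb Z^d$ is $p$-parabolic exactly when $p\ge d$.

For $d\ge2$ the exact threshold in Corollary \ref{dichotomy} is therefore a moment of order $d$ for intensities, and of order $2d$ for drifts. With intensities bounded in $L^2$, randomisation guarantees a causal path on $\mathbb Z^2$ but not on $\mathbb Z^3$. More generally, a connected symmetric graph of bounded degree is 2-parabolic if and only if its simple random walk is recurrent (He and Schramm, 1995). On graphs of faster growth one may use case (iii) of Theorem \ref{causal}. It covers for instance bounded in-degrees with unit noise and Gaussian drifts of uniformly bounded mean and variance.

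\subsection{Treatments which depend on the patient's history}

Theorem \ref{bound} does not require $I$ to be non-influenced. Suppose that $\lambda_\iota$ is a known function of observed processes, as in a sequentially randomised trial. Then $M_\iota$ is observable, and so is any contrast $\theta=1/2+\int\varphi\,dM_\iota$ with observable $\varphi$. Under condition (ii) of Theorem \ref{causal}, a non-zero covariance between $\theta$ and a function of $(A,Y)$ forces $C_p>0$, and hence a causal path. The idea of such a test goes back to the g-null test of Robins (1986); see Lok (2008) for continuous time. Theorem \ref{bound} shows that it remains valid, under that condition, with infinitely many hidden processes.

\section{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Aalen, O. (1987) Dynamic modelling and causality. {\em Scand. Actuarial J.}, {\bf 1987}, 177-190.

Albin, N., Brunner, M., Perez, R., Poggi-Corradini, P. and Wiens, N. (2015) Modulus on graphs as a generalization of standard graph theoretic quantities. {\em Conform. Geom. Dyn.}, {\bf 19}, 298-317.

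Albin, N. and Poggi-Corradini, P. (2016) Minimal subfamilies and the probabilistic interpretation for modulus on graphs. {\em J. Analysis}, {\bf 24}, 183-208.

Boeken, P. and Mooij, J. M. (2026) Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.

Commenges, D. and G\'egout-Petit, A. (2007) A general dynamical statistical model with possible causal interpretation. arXiv:0710.4396. Revised version: {\em J. Roy. Statist. Soc. B}, {\bf 71} (2009), 719-736.

Didelez, V. (2008) Graphical models for marked point processes based on local independence. {\em J. Roy. Statist. Soc. B}, {\bf 70}, 245-264.

Duffin, R. J. (1962) The extremal length of a network. {\em J. Math. Anal. Appl.}, {\bf 5}, 200-215.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000) Broadcasting on trees and the Ising model. {\em Ann. Appl. Probab.}, {\bf 10}, 410-433.

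Ganguly, A. and Ramanan, K. (2024) Hydrodynamic limits of non-Markovian interacting particle systems on sparse graphs. {\em Electron. J. Probab.}, {\bf 29}.

G\'egout-Petit, A. and Commenges, D. (2010) A general definition of influence between stochastic processes. {\em Lifetime Data Analysis}, {\bf 16}, 33-44.

He, Z.-X. and Schramm, O. (1995) Hyperbolic and parabolic packings. {\em Discrete Comput. Geom.}, {\bf 14}, 123-149.

Jacod, J. and Shiryaev, A. N. (2003) {\em Limit Theorems for Stochastic Processes}, 2nd edn. Berlin: Springer.

Lacker, D. (2023) Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. {\em Probab. Math. Phys.}, {\bf 4}, 377-432.

Lacker, D., Ramanan, K. and Wu, R. (2021) Locally interacting diffusions as Markov random fields on path space. {\em Stochastic Process. Appl.}, {\bf 140}, 81-114.

Lacker, D., Yeung, L. C. and Zhou, F. (2024) Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882.

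Lok, J. J. (2008) Statistical modeling of causal effects in continuous time. {\em Ann. Statist.}, {\bf 36}, 1464-1507.

Mogensen, S. W. and Hansen, N. R. (2020) Markov equivalence of marginalized local independence graphs. {\em Ann. Statist.}, {\bf 48}, 539-559.

Mogensen, S. W., Malinsky, D. and Hansen, N. R. (2018) Causal learning for partially observed stochastic dynamical systems. {\em Proc. 34th Conf. on Uncertainty in Artificial Intelligence}.

Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2011) Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. {\em IEEE Trans. Inform. Theory}, {\bf 57}, 4880-4902.

Robins, J. (1986) A new approach to causal inference in mortality studies with a sustained exposure period. {\em Math. Modelling}, {\bf 7}, 1393-1512.

R\o ysland, K., Ryalen, P. C., Nyg\aa rd, M. and Didelez, V. (2025) Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. {\em J. Roy. Statist. Soc. B}, {\bf 87}, 74-97.

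Schweder, T. (1970) Composable Markov processes. {\em J. Appl. Probab.}, {\bf 7}, 400-410.
\par}

\section*{Appendix A: Proof of Lemma \ref{rep}}

We use three results of Jacod and Shiryaev (2003). A semi-martingale with deterministic characteristics has increments independent of the past, with a law determined by the characteristics (II.4.15). In the filtration generated by an initial $\sigma$-field and an independent semi-martingale with independent increments, all local martingales have the representation property with respect to the continuous martingale part and the compensated jump measure (III.4.34). This property is preserved by an absolutely continuous change of probability (III.5.24).

Let ${\cal W}$ be the law of independent processes indexed by $S$: a unit Poisson process for each counting component, and a continuous Gaussian martingale with bracket $\int\sigma_v^2dt$ for each continuous one. Let $P_0$ be the product of the law of $(A,X_{S0})$ and of ${\cal W}$. Under $P_0$ both assertions of the lemma hold, the first by Blumenthal's zero-one law. The jumps are unit coordinate vectors, so an integral against the compensated jump measure is a sum of integrals against the compensated components. It is therefore enough to show that the law of $\Xi=(A,X_{S0},X_S-X_{S0})$ is absolutely continuous with respect to $P_0$.

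Adjoin independent unit Poisson processes $N_v$, one for each counting component in $S$. Let $T_n=\inf\{t\le1:\sum_{v\in S}\int_0^tr_{vs}ds\ge n\}$, with $\inf\emptyset=\infty$, and let $\lambda_v^n=\lambda_v1_{[0,T_n]}$. Define
$$X^n_{vt}=M_{vt}+\int_0^t\lambda^n_{vs}ds\qquad\mbox{or}\qquad X^n_{vt}=X_{v,t\wedge T_n}-X_{v0}+N_{vt}$$
in the continuous and counting cases respectively. In the latter case $X_v^n$ has intensity $1+\lambda_v^n$. With ${\cal E}$ the stochastic exponential, put
$$L_t={\cal E}\Big(-\sum_{v\ \rm continuous}\int\frac{\lambda_v^n}{\sigma_v^2}\,dM_v\Big)_t\ \prod_{v\ \rm counting}\Big\{e^{\int_0^t\lambda^n_{vs}ds}\prod_{s\le t}(1+\lambda^n_{vs})^{-\Delta X^n_{vs}}\Big\}.$$
This is a strictly positive local martingale. The first factor is a square integrable martingale, since the bracket of its exponent is at most $n$. The second factor is at most $e^n$. So $L$ is a martingale.

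By Girsanov's theorem, under $L_1\cdot P$ the process $X^n$ has the characteristics of ${\cal W}$. Thus $(A,X_{S0},X^n)$ has law $P_0$ under a probability equivalent to $P$. It coincides with $\Xi$ when $T_n=\infty$ and no $N_v$ jumps. The second event is independent of the system and has positive probability. Hence $P(\Xi\in E,\,T_n=\infty)=0$ whenever $P_0(E)=0$. By {\bf A4}, $P(T_n=\infty)\to1$, which completes the proof. \fin

\section*{Appendix B: Proof of Theorem \ref{sharp}}

Write $C=C_p(G)$; it is finite, being at most $m_y$. The first lemma is the probabilistic dual of the modulus (see Albin and Poggi-Corradini, 2016, for finite graphs). We include a proof which covers infinite routes.

\begin{Lemma}[A random route]\label{dual}
There is a probability $\mu$ on routes such that the numbers $\pi_v=\mu\{\gamma:v\in\gamma\}$ satisfy $\sum_vm_v^{1-q}\pi_v^q\le C^{1-q}$.
\end{Lemma}

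{\bf Proof.} Cut each route after its first $n$ vertices; this leaves a finite non-empty set of paths. Among probabilities on this set let $\mu_n$, with visit probabilities $\pi^n_v$, minimise $\sum m_v^{1-q}(\pi^n_v)^q$, and let $E_n>0$ be the minimum. Differentiating in the direction of a point mass gives $\sum_{v\in\gamma}(\pi_v^n/m_v)^{q-1}\ge E_n$ for each of these paths. So $\rho_v=(\pi^n_v/m_v)^{q-1}/E_n$ has $\rho(\gamma)\ge1$ on all routes, and $C\le\|\rho\|^p=E_n^{1-p}$. Thus $E_n\le C^{1-q}$.

Extend each cut path to a route, and pad finite routes by repeating $\iota$. The routes then form a closed subset of a product of finite sets, so a subsequence of $(\mu_n)$ converges weakly to some $\mu$. The set $\{\gamma:v\in\gamma\}$ is the increasing union over $k$ of the open and closed sets where $v$ is among the first $k$ vertices. Hence $\pi_v\le\liminf\pi_v^n$ along the subsequence, and Fatou's lemma concludes. \fin

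Next we need to transmit a bit in a bounded time at a bounded cost. That feedback allows transmission without error through Gaussian noise, with finite expected energy, is known (Polyanskiy, Poor and Verd\'u, 2011). A Doob transform gives the higher moments. Put $\kappa=(2p)^{2p}$.

\begin{Lemma}[Relays]\label{relay}
For each of the two types there are processes $R^0$ and $R^1$ on $[0,1]$, starting at zero and with unit noise in the continuous case, such that $1_{\{R_1^\beta>0\}}=\beta$ almost surely and the following holds. Let $0<\epsilon<1/2$, and let $Q^\beta$ be the mixture of the laws of $R^\beta$ and $R^{1-\beta}$ with weights $1-\epsilon$ and $\epsilon$. Under $Q^\beta$, in the natural filtration, $\E\int_0^1r_t^pdt\le\kappa$. Moreover the drift tends, as $t\downarrow0$, to a constant which is different for $\beta=0$ and $\beta=1$.
\end{Lemma}

{\bf Proof.} In the counting case take $R^0=0$ and $R^1_t=1_{\{U\le t\}}$, where $P(U>t)=(1-t)^p$. The intensity of $R^1$ is $p(1-t)^{-1}1_{\{t\le U\}}$, so $\E\int r^pdt=p^p\le\kappa$.

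In the continuous case let $W$ be a Brownian motion and $f(x)=2(x^+)^{2p}/\E|W_1|^{2p}$. Let $R^1$ have density $f(W_1)$ with respect to Wiener measure, and let $R^0=-R^1$. With $F(t,x)=\E f(x+W_{1-t})$, the drift of $R^1$ for $t<1$ is
$$\partial_x\log F(t,R^1_t)=\E(2p/R_1^1\mid R^1_s,\ s\le t).$$
By Jensen's inequality its moment of order $2p$ is at most $(2p)^{2p}\,\E(R_1^1)^{-2p}=\kappa/\E|W_1|^{2p}\le\kappa$.

In both cases the drifts of $R^0$ and $R^1$ have different constant limits at time zero. The drift of the mixture is their average under the posterior weights, and these tend to the prior weights as $t\downarrow0$. This gives the last assertion, and Jensen's inequality gives the moment bound for the mixture. \fin

{\bf Construction.} Put
$$\ell_v=\tfrac14\,(C\pi_v/m_v)^{q-1},\qquad\zeta=\min\{1,\,C/(4^p\kappa)\},$$
and note that $4^p\kappa=(4p)^{2p}$. By Lemma \ref{dual}, $\sum_{v\in\gamma}\ell_v$ has mean at most $1/4$ under $\mu$. It is therefore at most $1/2$ with probability at least $1/2$. Let $\mu'$ be $\mu$ conditioned on this event. The attribute $A$, coded by a real number, is a route $(v_0,v_1,\ldots)$ drawn from $\mu'$ with probability $\zeta$, and is empty otherwise. Thus $P(v\in A)\le2\zeta\pi_v$. Put $t_0=1$ and $t_{i+1}=t_i-\ell_{v_i}$. The {\em window} of $v_i$ is $(t_{i+1},t_i]$. Almost surely the windows are non-empty, disjoint and contained in $(1/2,1]$.

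We take the following variables, independent of each other and of $A$:
\begin{itemize}
\item $I$, a standard Brownian motion or a Poisson process of rate $2\log2$, so that $\theta=1_{\{I_{1/2}>0\}}$ is a fair coin;
\item for each $v\in V$ a background process, which is a standard Brownian motion or a unit Poisson process stopped at time $1/2$, and a pair $(R_v^0,R_v^1)$ of relays of the type of $v$;
\item Bernoulli variables $\eta_i$, $i\ge0$, with means $\epsilon_i=2^{-i-3}$.
\end{itemize}
Define the bit of $v_i$ by $\beta_i=\theta+\sum_{j\ge i}\eta_j$ modulo 2, the sum being over positions of the route. Almost surely it has finitely many non-zero terms. If the route stops at $v_n$, write $v_{n+1}=\iota$ and $\beta_{n+1}=\theta$. In all cases $\beta_i=\beta_{i+1}+\eta_i$ modulo 2.

Each $X_v$ starts at zero and follows the increments of its background, except in its window if it has one. There, for $v=v_i$ and $0\le s\le1$,
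$$X_{v,t_{i+1}+s\ell_v}-X_{v,t_{i+1}}=R^{\beta_i}_{vs}\qquad\mbox{or}\qquad\ell_v^{1/2}R^{\beta_i}_{vs}$$
in the counting and continuous cases respectively. Hence $\beta_i$ can be read from $A$ and from $X_{v_i}$ up to time $t_i$.\medskip

{\bf Compensators and moments.} We work given $A$. On an interval disjoint from its window, the future increments of $X_v$ are independent of the past of the system, so its drift is that of the background. Up to time $t_i$, the components other than $X_{v_i}$ involve neither $\eta_i$ nor the relays of $v_i$. Given all the other variables, the rescaled piece of $X_{v_i}$ in its window has the law $Q^{\beta_{i+1}}$ of Lemma \ref{relay}, with $\epsilon=\epsilon_i$. Its $(\FF_t)$-drift in the window is therefore the rescaled drift of $Q^{\beta_{i+1}}$. This is a predictable function of $A$, $X_{v_i}$ and $X_{v_{i+1}}$.

The other components involve $I$ only through $\theta$, and only after time $1/2$. So $I$ keeps its deterministic compensator, and it is randomised. For any two components, $[0,1]$ splits into finitely many intervals on each of which their increments are independent given $A$. As there are no fixed jump times, {\bf A1} holds; {\bf A2} is clear. Rescaling to a window of length $\ell$ multiplies $\int r^pdt$ by $\ell^{1-p}$ for both types. Hence, if $\pi_v>0$,
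$$\E\int_0^1r_{vt}^pdt\le\tfrac12+2\zeta\pi_v\,\kappa\,\ell_v^{1-p}=\tfrac12+2\zeta\kappa\,4^{p-1}m_v/C\le m_v .$$
If $\pi_v=0$ only the first term is present. In particular {\bf A4} holds.\medskip

{\bf The influence graph.} Let $G'\subset G$ consist of the edges $u\to v$ such that, for some $i$, the event $\{v_i=v,\,v_{i+1}=u\}$ has positive probability. We have seen that $\Lambda_v$ is predictable from $A$, $X_v$ and the parents of $v$ in $G'$. So every direct influence is an edge of $G'$.

Conversely, consider such an edge and such an event. By Lemma \ref{relay}, the right derivative of $\Lambda_v$ at $t_{i+1}$ determines $\beta_{i+1}$. Given $A$ and the bits, the components are independent, and the law of each involves only its own bit (that of $I$ being $\theta$). Reversing $\beta_{i+1}$ alone amounts to reversing $\eta_i$ and $\eta_{i+1}$, or $\eta_i$ and $\theta$ if $u=\iota$. This operation preserves null sets. So on this event $\beta_{i+1}$ is not almost surely a function of $A$ and of the components other than $X_u$, and neither is $\Lambda_v$. Thus the influence graph is exactly $G'$, {\bf A5} holds, and the system lives on $G$.\medskip

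{\bf The observed influence.} Given a non-empty $A$, the event $\{\beta_0\ne\theta\}$ is independent of $\theta$ and has probability at most $\sum\epsilon_i=1/4$. So $|\E(\theta\mid A,\beta_0)-1/2|\ge1/4$ when $A$ is non-empty. As $\beta_0$ is a function of $(A,Y)$, we obtain $\var\{\E(\theta\mid A,Y)\}\ge\zeta/16$.

The window of $y$ does not depend on the route, and the same computation gives $\cov(\theta,1_{\{Y_1>Y_{1-\ell_y}\}})\ge\zeta/8>0$. So $I$ and $Y$ are dependent. Any small system satisfies {\bf A1} and {\bf A2}, and also {\bf A4} by the innovation theorem and Jensen's inequality; and $I$ is randomised in it. If $I$ did not directly influence $Y$ there, that system would satisfy {\bf A5} with no edges. Case (i) of Theorem \ref{causal}, applied to it, would make $I$ and $Y$ independent, which is a contradiction. \fin

\end{document}
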